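# A Fourth-Root Calibration Threshold for Posterior Sampling with Uncertain Forward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalizing an uncertain forward model gives a posterior that need not be log-concave, even when every fixed-operator posterior is. We determine how accurate calibration must be for this posterior to be sampled efficiently. The setting is an $n$-dimensional signal with a strongly log-concave prior and mean of norm at most $\sqrt n$, Gaussian noise, an operator affine in up to $n$ Gaussian parameters, and data drawn from the model. Let $\tau$ be the operator uncertainty in noise units, and let $\lambda\ge0$ be the least squared sensitivity of the measurement mean and covariance to the parameters. At bounded nominal signal-to-noise ratio, polynomially many annealed updates sample the posterior in total variation whenever $n\tau^4\,\mathrm{polylog}(n)\le1+\lambda$. Thus uncertainty up to about $n^{-1/4}$ is tractable without any identifiability assumption, although ignoring it can fail once it exceeds $n^{-1/2}$. The guarantee covers exact Gibbs updates, and exact Langevin and PnP-DM updates with the uncertainty-aware likelihood (UAL). Its proof rests on an approximate Prékopa theorem: at typical data, the nuisance log likelihood is concave at the true parameter up to an error of order $\sqrt n\,\tau^2$. Under a worst-case lattice assumption, the condition is optimal up to an arbitrarily small power of $n$, even for a white Gaussian prior.

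## 1 Introduction

A calibrated imaging system is known only approximately. Shangguan and Goyal (2026) account for this by integrating the uncertain parameters $\psi$ out of the likelihood of the measurement $y$ given the signal $x$. Their uncertainty-aware likelihood (UAL) replaces the point likelihood inside existing diffusion samplers, and it improves reconstruction in six imaging problems. Their error bounds concern the target posterior and leave out the sampler. This leaves a basic question: when can any efficient sampler reach that target?

The question is already present when UAL is exact and every known-operator problem is easy. Suppose the prior is strongly log-concave and the blur kernel is affine in Gaussian parameters. For each fixed kernel, the posterior is strongly log-concave. The measurement is bilinear in image and kernel, however, so their joint posterior can have many separated modes.

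There are two familiar ways around this difficulty. If the operator uncertainty $\tau$ is much smaller than $n^{-1/2}$, it can be ignored. If the parameters are stably identifiable and a good initial value is available, a Gaussian approximation to their posterior can be used. Neither covers, for example, a kernel error larger than $n^{-1/2}$ whose phase may or may not be detectable under the prior.

We show that tractability is governed by the condition
$$
n\tau^4\lesssim 1+\lambda ,
$$
where $\lambda\ge0$ is computed from the operator modes and the first two moments of the prior. Suppose the nominal signal-to-noise ratio is bounded and the data follow the model. When the condition holds with a polylogarithmic margin, polynomially many annealed updates sample the posterior for every strongly log-concave prior with mean of norm at most $\sqrt n$ (Theorem 2). The updates can be exact Gibbs steps, exact UAL Langevin steps, or exact PnP-DM steps with UAL. When the condition fails by an arbitrarily small power of $n$, sampling can be as hard as worst-case lattice problems (Theorem 3).

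With $\lambda=0$, the condition reads $\tau\lesssim n^{-1/4}$. If calibration error decays as the inverse square root of the number of reference measurements, about $\sqrt n$ such measurements suffice, in place of the more than $n$ needed to justify a point likelihood. If $\lambda$ is of order $n\tau^2$, then $\tau$ may be as large as $1/\mathrm{polylog}(n)$. At constant $\tau\le1$, any estimator that calibrates to accuracy about $n^{-1/4}$ can be turned into a posterior sampler (Corollary 1).

The main step is an inequality for the observed information about $\psi$ (Theorem 1). This matrix is a difference of two positive semidefinite terms, each of which can be of order $n\tau^2$. We prove that its negative part is only of order $\sqrt n\,\tau^2$. The prior need not be Gaussian, a product, or stationary, and the bound does not grow with the number of parameters.

## 2 Background and Related Work

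**Diffusion priors for inverse problems.** With a known operator, posterior sampling is cryptographically hard for general diffusion priors (Gupta et al., 2024). Xun, Gupta and Price (2025) give a polynomial-time sampler for smooth strongly log-concave priors that tolerates score error. We use their device of annealing through noisier copies of the measurement. All of their posteriors are log-concave in that setting, which fails once the operator is uncertain.

**Blind inverse problems.** BlindDPS and GibbsDDRM update the signal and operator together (Chung et al., 2023; Murata et al., 2023). Senn et al. (2026) develop scalable MCMC for semi-blind deconvolution. Approximation-error modeling (Kaipio and Somersalo, 2007) and UAL instead move operator uncertainty into the likelihood. We know of no polynomial mixing bound for these methods that allows general log-concave priors and unidentifiable parameters.

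**Polynomial-time Bayesian computation.** Belloni and Chernozhukov (2009) obtain mixing bounds from asymptotic normality. Nickl and Wang (2024) and Wang (2026) use stability estimates and an initializer inside a region of log-concavity. For uncertain operators, Spokoiny (2023) develops Laplace approximations, and Magra and van der Vaart (2026) prove a Bernstein–von Mises theorem for an identifiable scalar parameter. We require no initializer, no identifiability and no normal limit. Our mixing argument passes through a weak Poincaré inequality (Röckner and Wang, 2001), a tool combined with annealing by Huang et al. (2025).

**Marginalization and log-concavity.** Prékopa's theorem (1973) makes the nuisance likelihood log-concave when the parameters enter additively. The (B)-theorem gives log-concavity under dilations for symmetric sets and Gaussian measure (Cordero-Erausquin, Fradelizi and Maurey, 2004). Theorem 1 treats general linear distortions without symmetry, at the price of an error term and a restriction to typical data. Its proof uses the operators of Helffer and Sjöstrand (1994). It is guided by the fact, familiar from splitting theorems (Cheeger and Gromoll, 1971), that a gradient field generating isometries is parallel.

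## 3 Method

### 3.1 Forward model and calibration parameters

After whitening the noise and the parameters, an affine Gaussian model takes the form
$$
y=A(\psi)x+e,\qquad A(\psi)=A_0+B_\psi,\qquad B_\psi=\sum_{j=1}^P\psi_jA_j. \tag{1}
$$
Here $x\sim p_0$ on $\mathbb R^n$, $\psi\sim\mathcal N(0,I_P)$ and $e\sim\mathcal N(0,I_m)$ are independent. With $U(x)=[A_1x,\dots,A_Px]$, the marginal likelihood is exactly
$$
p_{\rm UAL}(y\mid x)=\mathcal N\big(y;\,A_0x,\ I+U(x)U(x)^{\mathsf T}\big).
$$
We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

**Assumption 1.** The prior is $p_0\propto e^{-V}$, with $V$ smooth, $\nabla^2V\succeq I$ and $|\mathbb Ex|\le\sqrt n$. Also $m,P\le n$ and $\|A_0\|\le K$, where $K\ge2$.

The *uncertainty level* is
$$
\tau^2=\max\Big\{\Big\|\sum_jA_j^{\mathsf T}A_j\Big\|,\ \Big\|\sum_jA_jA_j^{\mathsf T}\Big\|\Big\}.
$$
With $\Sigma_x=\operatorname{Cov}x\preceq I$, the *moment sensitivity* is $\lambda=\lambda(0)$, where
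$$
\lambda(\psi)=\min_{|\theta|=1}\Big\{|B_\theta\mathbb Ex|^2+\big|B_\theta\Sigma_xA(\psi)^{\mathsf T}+A(\psi)\Sigma_xB_\theta^{\mathsf T}\big|^2\Big\}.
$$
The two terms are the squared derivatives of $\mathbb E[y\mid\psi]$ and $\operatorname{Cov}(y\mid\psi)$ along $\theta$. Since $\|B_\theta\|\le\tau$ for unit $\theta$, we have $\lambda\le5K^2n\tau^2$.

For circular convolution, $\tau^2$ is the largest variance of a Fourier coefficient of the kernel. With a centered stationary prior, $\lambda=0$ whenever some combination of kernel modes changes only the Fourier phase to first order.

### 3.2 Curvature of the nuisance likelihood

Let $p(y\mid\psi)$ be the measurement density with $x$ integrated out. The observed information is
$$
\mathcal I_\psi(y)=-\nabla_\psi^2\log p(y\mid\psi)=\mathbb E[U^{\mathsf T}U\mid y,\psi]-\operatorname{Cov}(U^{\mathsf T}e\mid y,\psi).
$$

**Theorem 1 (Approximate Prékopa inequality).** *Under Assumption 1, fix $\psi$ with $\|A(\psi)\|\le K$ and draw $y\sim p(\cdot\mid\psi)$. There is a function $R(y)\ge0$ such that*
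$$
\mathcal I_\psi(y)\succeq\Big(\frac{\lambda(\psi)}{4(1+K^2)^2}-R(y)\Big)I_P,\qquad (\mathbb ER^q)^{1/q}\le(Kq)^{c}\,\tau^2\sqrt n\quad\text{for all }q\ge2,
$$
*where $c$ is an absolute constant.*

Appendix A gives the proof. Changing $\psi$ moves the measurement law along a vector field whose Jacobian has size $\tau$. We replace this field by a gradient field that produces the same motion, and we show that the gradient field has almost constant length. Bochner's formula then writes $\mathcal I_\psi$ as a positive semidefinite matrix plus a small remainder. The bound is one-sided: it does not require $\mathcal I_\psi(y)$ to concentrate around the Fisher information.

### 3.3 Sampler integration and sampling guarantee

We consider three updates of the current signal $x$.

- **Gibbs.** Set $G=I+U(x)^{\mathsf T}U(x)$. Draw $\psi\sim\mathcal N\big(G^{-1}U(x)^{\mathsf T}(y-A_0x),G^{-1}\big)$, then draw $x$ from the known-operator posterior $p(x\mid y,\psi)$.
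- **UAL Langevin.** Run the Langevin diffusion for $p_0(x)p_{\rm UAL}(y\mid x)$ for unit time.
- **PnP-DM with UAL** (Wu et al., 2024; Shangguan and Goyal, 2026). Draw $z$ with density proportional to $p_{\rm UAL}(y\mid z)e^{-|z-x|^2/2\rho^2}$. Then draw $x$ with density proportional to $p_0(x)e^{-|x-z|^2/2\rho^2}$. The second draw is the denoising step that a diffusion model supplies.

**Algorithm 1 (Annealed sampler).** Given an integer $N$, set $\eta=N^{-c_0}$, $M=\eta^{-2}$, $T=N^{c_2}$ and $\rho=1/N$, where $c_0,c_2$ are absolute constants.

1. Set $b_k=(1-\eta)^{(M-k)/2}$ for $1\le k\le M$, and $y_M=y$. For $k=M,\dots,2$, set $y_{k-1}=\sqrt{1-\eta}\,y_k+\sqrt\eta\,\xi_k$ with independent $\xi_k\sim\mathcal N(0,I)$.
2. Draw $x\sim p_0$.
3. For $k=1,\dots,M$, apply $T$ updates with data $y_k$ and operator $b_kA(\cdot)$. Return the final $x$.

**Theorem 2 (Sampling below the threshold).** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $\varepsilon\in(0,1)$ and $N\ge CnK^2/\varepsilon$, and suppose that*
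$$
(K\log N)^C\,n\tau^4\le1+\lambda. \tag{2}
$$
*With any one of the three updates, performed exactly, Algorithm 1 makes $N^{O(1)}$ updates. For $y$ drawn from (1), its output $\hat x$ satisfies*
$$
\mathbb E_y\,\mathrm{TV}\big(\operatorname{Law}(\hat x\mid y),\,p(x\mid y)\big)\le\varepsilon .
$$

The Gibbs version reduces blind posterior sampling to polynomially many non-blind problems. If $\nabla V$ can be evaluated and has a polynomial Lipschitz constant, it runs in polynomial time (Appendix B.3).

All three guarantees follow from a single comparison between the blind and non-blind posteriors. We call a quantity *negligible* if it is $O(N^{-D})$ for every fixed $D$, uniformly over instances.

**Proposition 1 (Variance comparison).** *Under the hypotheses of Theorem 2, there is an absolute constant $c_1$ such that every measurable $F(x,y)\in[0,1]$ satisfies*
$$
\mathbb E\operatorname{Var}(F\mid y)\le N^{c_1}\,\mathbb E\operatorname{Var}(F\mid y,\psi)+\text{negligible}.
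$$

The calibration can also come from the measurement itself.

**Corollary 1 (From estimation to sampling).** *Let Assumption 1 hold, with $\tau\le1$ and $N\ge CnK^2/\varepsilon$. Suppose an estimator $\hat\psi(y)$ satisfies*
$$
\tau\,\mathbb E|\hat\psi-\psi|\le\varepsilon\,n^{-1/4}(K\log N)^{-C}.
$$
*Then one call to the estimator and $N^{O(1)}$ exact updates sample $p(x\mid y)$ with expected total variation error at most $2\varepsilon$.*

Appendix B proves these three statements.

## 4 Sharpness of the threshold

The shortest independent vectors problem (SIVP) asks for $k$ linearly independent vectors in a given $k$-dimensional lattice, the longest of which is as short as possible. It is a standard assumption that SIVP cannot be approximated within any polynomial factor in randomized polynomial time.

**Theorem 3 (Hardness above the threshold).** *Fix $\alpha\in(0,1/4)$ and $\epsilon_0>0$. Consider the instances of (1) with $p_0=\mathcal N(0,I)$, diagonal operators, $P\le n$, $\|A_0\|\le1$,*
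$$
\tau=n^{-\alpha},\qquad n\tau^4\le n^{\epsilon_0}\lambda .
$$
*If a randomized polynomial-time algorithm samples $p(x\mid y)$ with expected total variation error at most $1/2$ on all such instances, then worst-case SIVP can be approximated within a factor $k^4$ in randomized polynomial time.*

Appendix C gives the proof. The hard operators are also circular convolutions, after an orthogonal change of basis. Under the SIVP assumption, the exponent $1/4$ therefore cannot be improved, and the factor $(K\log N)^C$ in (2) cannot be replaced by $n^{-\epsilon_0}$.

**Remark 1 (The point likelihood).** By convexity, the KL divergence from the law of $(x,y)$ to its version with $\psi=0$ is at most $\frac12\mathbb E|B_\psi x|^2\le n\tau^2$. The point likelihood is thus adequate when $n\tau^2\to0$. This scale is sharp. Take a white Gaussian prior, $A_0=0$, $P=1$ and $A_1=\tau I$ with $\tau\le1$. Then $\langle x,y\rangle$ has order $n\tau$ for a true posterior sample and order $\sqrt n$ for a point-likelihood sample. The total variation error tends to one when $n\tau^2\to\infty$.

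**Remark 2 (Some assumption on the prior is needed).** We adapt the example of Gupta et al. (2024). Let $f:\{0,1\}^k\to\{0,1\}^k$ be one-way, let $s$ be uniform, and set $x=(\sqrt n,\,ks,\,kf(s),\,0,\dots,0)$. Take $A_0=I$, and for $j\le k$ let $A_j$ have the single nonzero entry $k^3n^{-1/2}$ in position $(1+j,1)$. Given $\psi$, rounding recovers $x$ with high probability. Without $\psi$, the measurement can be simulated from $f(s)$ to total variation $O(k^{-3/2})$, so a posterior sampler inverts $f$. Here $\tau=k^{7/2}n^{-1/2}$, and $k$ may be any small power of $n$. For general priors, the tractable range ends at the exponent $1/2$.

## 5 Conclusion and limitations

For strongly log-concave priors and affine Gaussian operator uncertainty at bounded nominal signal-to-noise ratio, $n\tau^4\lesssim1+\lambda$ is the condition for efficient posterior sampling. It is sufficient up to logarithms. Under a lattice assumption, it cannot be relaxed by any power of $n$ over the whole class, although individual instances beyond it may be easy.

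The guarantee averages over data from the model and assumes an exact prior. The Langevin and PnP-DM statements concern exact updates and our annealing schedule, not the published discretizations. The polynomial exponents are large, and the dependence of (2) on $K$ is not optimized. Multimodal priors and nonlinear dependence on $\psi$ are outside Theorems 1 and 2.

## A Observed information: derivation and bounds

Fix $\psi$, and write $A=A(\psi)$ and $p(y\mid\psi)=p(y)=e^{-W(y)}$. In this appendix, expectations are conditional on $\psi$, and $\nabla$ differentiates in $y$. Set
$$
\hat x(y)=\mathbb E[x\mid y],\qquad\Sigma(y)=\operatorname{Cov}(x\mid y),\qquad H=\nabla^2W,\qquad\kappa=(1+K^2)^{-1}.
$$
The potential of $x$ given $y$ has Hessian at least $I+A^{\mathsf T}A$. By the Brascamp–Lieb inequality (1976), this conditional law has Poincaré constant at most one and $\Sigma\preceq(I+A^{\mathsf T}A)^{-1}$. Hence
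$$
\nabla W=\mathbb E[e\mid y],\qquad H=I-A\Sigma A^{\mathsf T}\succeq\kappa I. \tag{3}
$$

Repeated spatial indices $a,b,d$ are summed. Define $\delta_aF=(\partial_aW)F-\partial_aF$, the adjoint of $\partial_a$ in $L^2(p)$, and $L=\delta_a\partial_a$. For a vector field $Z$ and a matrix field $E$, write
$$
\delta Z=\delta_aZ_a,\qquad(\delta E)_a=\delta_bE_{ab},\qquad(DZ)_{ab}=\partial_bZ_a .
$$
Direct differentiation gives
$$
\delta_a\delta_b=\delta_b\delta_a,\qquad\partial_a\delta_b=\delta_b\partial_a+H_{ab},\qquad Z\cdot\delta E=\delta(E^{\mathsf T}Z)+\langle E,DZ\rangle. \tag{4}
$$
All fields below are smooth with derivatives of polynomial growth, so integration by parts is valid.

### A.1 Tensor estimates

Our tensors have spatial slots, of dimension at most $n$, and parameter slots indexed by $j,k\le P$. Let $|X|$ be the Frobenius norm over all slots. Let $[X]$ be the largest Frobenius norm obtained by inserting a unit vector into one spatial slot. If $X\circ X'$ contracts one spatial slot of each factor, then
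$$
|X\circ X'|\le[X]\,|X'|,\qquad[X\circ X']\le[X]\,[X'],\qquad|X|\le\sqrt n\,[X]. \tag{5}
$$
The first inequality holds because $X$ is an operator of norm at most $[X]$ on the contracted slot. The second follows by inserting the unit vector and then applying the first. The tensor $\mathbf A=(A_1,\dots,A_P)$ has $[\mathbf A]=\tau$.

We use two classes of tensor fields:

- $X\in\mathcal B(\nu)$ if $\sup_y[\nabla^rX]\le K^{C_r}\nu$ for every $r\ge0$.
- $X\in\mathcal S(\nu)$ if $\|\nabla^rX\|_q:=(\mathbb E|\nabla^rX|^q)^{1/q}\le(Kq)^{C_r}\nu$ for every $r\ge0$ and $q\ge2$.

The constants $C_r$ may differ between the finitely many fields we use, but they do not depend on the instance. Since $K\ge2$, they absorb numerical factors. Both classes are closed under $\nabla$. By (5) and the Leibniz rule,
$$
\mathcal B(\nu)\circ\mathcal B(\nu')\subset\mathcal B(\nu\nu'),\qquad\mathcal B(\nu)\circ\mathcal S(\nu')\subset\mathcal S(\nu\nu'),\qquad\mathcal B(\nu)\subset\mathcal S(\nu\sqrt n). \tag{6}
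$$

**Lemma 1.** *We have $\Sigma,H\in\mathcal B(1)$ and $\hat x\in\mathcal S(\sqrt n)$.*

*Proof.* We use polynomials of the kind employed by Liu and Li (2022). Work under the law of $x$ given $y$. For a symmetric tensor $X$ of order $r$, define
$$
Q_X(x)=\Big\langle X,\ \nabla_t^r\,\frac{e^{t\cdot x}}{\mathbb E e^{t\cdot x}}\Big|_{t=0}\Big\rangle .
$$
For $r\ge1$, we have $\mathbb EQ_X=0$ and $\partial_{x_a}Q_X=rQ_{X_a}$, where $X_a$ is the $a$th slice of $X$. The Poincaré inequality and induction give $\|Q_X\|_2\le r!\,|X|$. The cumulant tensor $\mathsf k_{r+1}$ satisfies, for unit $\theta$,
$$
\langle\mathsf k_{r+1},\theta\otimes X\rangle=\operatorname{Cov}(\theta\cdot x,Q_X)\le r!\,|X| .
$$
Thus $[\mathsf k_{r+1}]\le r!$.

The conditional law is an exponential family with natural parameter $A^{\mathsf T}y$. Therefore $\nabla^r\Sigma$ is $\mathsf k_{r+2}$ with $A$ applied to $r$ slots, and $\Sigma\in\mathcal B(1)$. The claim for $H$ follows from (3). Finally, $D\hat x=\Sigma A^{\mathsf T}$, and concentration of the prior gives $\|\hat x\|_q\le\|x\|_q=O(\sqrt{nq})$. ∎

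**Lemma 2.** *Applying $\delta$ to a slot of dimension $m$ preserves $\mathcal S(\nu)$.*

*Proof.* We first record Meyer's divergence inequality with a polynomial constant. Under standard Gaussian measure, let $\delta_0$ be the divergence, $L_0=\delta_0\nabla$, and $\mathcal R=\nabla L_0^{-1/2}$, taken to vanish on constants. For $q'=q/(q-1)\le2$, the norm of $\mathcal R$ on $L^{q'}$ is $O(q)$ in every dimension (Arcozzi, 1998). Gaussian randomization extends this to Hilbert-valued functions.

For a test function $F$, put $X=(1+L_0)^{-1}\nabla F$. Then
$$
\mathbb E\langle F,\delta_0Z\rangle=\mathbb E\big[\langle X,Z\rangle+\langle\nabla X,\nabla Z\rangle\big],
$$
$$
X=(1+L_0)^{-1/2}\mathcal RF,\qquad\nabla X=\mathcal R\big(I-(1+L_0)^{-1}\big)^{1/2}\mathcal RF .
$$
Negative powers of $1+L_0$ are contractions on $L^{q'}$. The square root in the last expression has norm at most two, by its binomial series. Duality gives
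$$
\|\delta_0Z\|_q\le O(q^2)\big(\|Z\|_q+\|\nabla Z\|_q\big).
$$

By (3), $\delta Z(y)=\mathbb E[e\cdot Z(y)-\operatorname{div}Z(y)\mid y]$. Apply the Gaussian bound to $e\mapsto Z(Ax+e)$ at fixed $x$, average over $x$, and use Jensen's inequality. This proves the same bound for $\delta$ under $p$.

By (4), $\nabla^r\delta Z$ equals $\delta\nabla^rZ$ plus single contractions of derivatives of $H$ with derivatives of $Z$. Lemma 1 and (6) control these terms. ∎

### A.2 A gradient velocity field

Let $u_j=A_j\hat x$. Differentiating the convolution that defines $p$ gives $\partial_{\psi_j}p=-\operatorname{div}(pu_j)$. The score is therefore
$$
s_j=\partial_{\psi_j}\log p=\delta u_j .
$$
Put $\Omega_j=Du_j-Du_j^{\mathsf T}$. We regard the family $(u_j)$ as one tensor $u$, and likewise for other indexed fields. Lemmas 1 and 2 give
$$
u,s\in\mathcal S(\tau\sqrt n),\qquad Du,\Omega\in\mathcal B(\tau).
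$$
By (4),
$$
\nabla s_j=Hu_j+\delta(Du_j^{\mathsf T}),\qquad(L+H)u_j=\nabla s_j+\delta\Omega_j. \tag{7}
$$

**Lemma 3.** *There are antisymmetric matrix fields $\Theta_j$, with $\Theta\in\mathcal B(\tau)$, such that $v_j=u_j-\delta\Theta_j$ satisfies*
$$
v\in\mathcal S(\tau\sqrt n),\qquad\delta v_j=s_j,\qquad(L+H)v_j=\nabla s_j,\qquad Dv_j=Dv_j^{\mathsf T}.
$$

*Proof.* Let $Y_t$ solve $dY_t=-\nabla W(Y_t)\,dt+\sqrt2\,d\beta_t$ with $Y_0=y$, where $\beta$ is Brownian motion. Its Jacobian $J_t$ solves $\dot J_t=-H(Y_t)J_t$. By (3), the propagator of this equation from time $t'$ to time $t$ has norm at most $e^{-\kappa(t-t')}$.

For $r\ge2$, the derivative $\nabla^rY_t$ starts at zero and solves the same linear equation with a forcing term. The forcing is a finite sum of derivatives of $H$, each contracted once with each of two or more lower derivatives of $Y_t$. Induction, (5), Lemma 1 and Duhamel's formula give, along every path,
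$$
[\nabla^rY_t]\le K^{C_r}e^{-\kappa t}\qquad(r\ge1).
$$
Define
$$
\Theta_j(y)=\int_0^\infty\mathbb E_\beta\big[J_t^{\mathsf T}\Omega_j(Y_t)J_t\big]\,dt .
$$
The same rules bound $[\nabla^r(J_t^{\mathsf T}\Omega(Y_t)J_t)]$ by $K^{C_r}\tau e^{-2\kappa t}$. Hence $\Theta\in\mathcal B(\tau)$, and $v\in\mathcal S(\tau\sqrt n)$.

The integrand is a semigroup applied to $\Omega_j$. By Itô's formula, its generator is $E\mapsto-(LE+HE+EH)$. Therefore
$$
L\Theta_j+H\Theta_j+\Theta_jH=\Omega_j .
$$
For any antisymmetric $E$, (4) gives
$$
L\,\delta E=\delta(LE+EH),\qquad H\,\delta E=\delta(HE),\qquad\delta\delta E=0 .
$$
The middle identity uses $(\partial_bH_{ad})E_{db}=0$. It follows that $(L+H)\delta\Theta_j=\delta\Omega_j$. With (7), this proves $(L+H)v_j=\nabla s_j$ and $\delta v_j=s_j$.

Finally, differentiate $(L+H)v_j=\nabla s_j$ and take the antisymmetric part. The field $E=Dv_j-Dv_j^{\mathsf T}$ satisfies $LE+HE+EH=0$. Pairing with $E$ and integrating gives $\|\nabla E\|_2^2+2\kappa\|E\|_2^2\le0$, so $E=0$. ∎

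### A.3 Proof of Theorem 1

For $P\times P$ matrix fields, write $X_{jk}\simeq X'_{jk}$ if $X-X'\in\mathcal S(\tau^2\sqrt n)$. By (6) and Lemma 2, the divergence of a contraction of a $\mathcal B(\tau)$ field with an $\mathcal S(\tau\sqrt n)$ field is $\simeq0$. Also, $L$ preserves the relation $\simeq$.

In particular, suppose $Z\in\mathcal S(\tau\sqrt n)$ and each $DZ_k$ is symmetric. The last identity in (4) gives
$$
(u_j-v_j)\cdot Z_k=\delta(\Theta_j^{\mathsf T}Z_k)\simeq0,\qquad Z_k\cdot\delta\Omega_j=\delta(\Omega_j^{\mathsf T}Z_k)\simeq0. \tag{8}
$$
This applies to $Z_k=v_k$ and to $Z_k=\nabla s_k$.

**The observed information.** Differentiating $p$ twice in the parameters gives
$$
\frac{\partial_{\psi_j}\partial_{\psi_k}p}{p}=\delta_a\delta_b\big((u_j)_a(u_k)_b+(A_j\Sigma A_k^{\mathsf T})_{ab}\big).
$$
The first part equals $s_js_k-u_j\cdot\nabla s_k-\delta(Du_j\,u_k)$. Subtracting the whole expression from $s_js_k$ yields
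$$
\mathcal I_{jk}=u_j\cdot\nabla s_k+\delta(Du_j\,u_k)-\delta\delta(A_j\Sigma A_k^{\mathsf T}).
$$
The tensor $(A_j\Sigma A_k^{\mathsf T})$ lies in $\mathcal B(\tau^2)$. Using (8), we obtain
$$
\mathcal I_{jk}\simeq u_j\cdot\nabla s_k\simeq v_j\cdot\nabla s_k. \tag{9}
$$

**The velocity has almost constant length.** Pair the first identity of (7) with $v_k$. By (4) and the symmetry of $Dv_k$,
$$
v_k\cdot\nabla s_j\simeq u_j\cdot Hv_k+\langle Du_j,Dv_k\rangle. \tag{10}
$$
The product rule for $L$, (7) and Lemma 3 give
$$
L(u_j\cdot v_k)=v_k\cdot\nabla s_j+v_k\cdot\delta\Omega_j+u_j\cdot\nabla s_k-2u_j\cdot Hv_k-2\langle Du_j,Dv_k\rangle .
$$
By (8), (10) and (9), the right side is
$$
\simeq u_j\cdot\nabla s_k-v_k\cdot\nabla s_j\simeq\mathcal I_{jk}-\mathcal I_{kj}=0 .
$$
Let $\Gamma_{jk}=v_j\cdot v_k$. Since $\Gamma_{jk}\simeq u_j\cdot v_k$ by (8), we conclude that
$$
L\Gamma\simeq0. \tag{11}
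$$

By (3), the operator $e^{-tL}-\mathbb E$ has norm at most $e^{-\kappa t}$ on $L^2$. Its norm on $L^\infty$ is at most two. Interpolation bounds its $L^q$ norm by $2e^{-2\kappa t/q}$, and integration in $t$ gives
$$
\|\Gamma-\mathbb E\Gamma\|_q\le(q/\kappa)\,\|L\Gamma\|_q\le(Kq)^{O(1)}\tau^2\sqrt n. \tag{12}
$$

**Bochner's formula.** The product rule and Lemma 3 give
$$
L\Gamma_{jk}=v_j\cdot\nabla s_k+v_k\cdot\nabla s_j-2v_j\cdot Hv_k-2\langle Dv_j,Dv_k\rangle .
$$
Combining this with (9) and (11) yields
$$
\mathcal I_{jk}\simeq v_j\cdot Hv_k+\langle Dv_j,Dv_k\rangle .
$$
The matrix on the right is at least $\kappa\Gamma$. By (12), $\mathcal I\succeq\kappa\,\mathbb E\Gamma-R\,I$, with $R$ satisfying the stated moment bounds.

**The constant term.** Fix a unit $\theta$ and let $v_\theta=\sum_j\theta_jv_j$. Let $\dot\mu$ and $\dot C$ be the derivatives along $\theta$ of the mean and covariance of $y$. Hold $\bar y=\mathbb Ey$ fixed and set
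$$
F(y)=\dot\mu\cdot y+\tfrac12(y-\bar y)^{\mathsf T}\dot C(y-\bar y).
$$
Since $\delta v_j=s_j$ and $\operatorname{Cov}y\preceq\kappa^{-1}I$,
$$
\mathbb E[v_\theta\cdot\nabla F]=\partial_\theta\mathbb EF=|\dot\mu|^2+\tfrac12|\dot C|^2,\qquad\mathbb E|\nabla F|^2\le\kappa^{-1}\big(|\dot\mu|^2+|\dot C|^2\big).
$$
Cauchy–Schwarz gives $\theta^{\mathsf T}(\mathbb E\Gamma)\theta=\mathbb E|v_\theta|^2\ge\kappa\lambda(\psi)/4$. This completes the proof. ∎

## B Sampler analysis

Assume the hypotheses of Theorem 2. We take $C$ large, so $N$ is large. Constants hidden in $O(\cdot)$ do not depend on $C$.

For $b\in[0,1]$, the *tempered model* replaces $A(\cdot)$ by $bA(\cdot)$. Its uncertainty is $b\tau$ and its moment sensitivity is at least $b^4\lambda$, so it also satisfies (2). In Algorithm 1, $(x,\psi,y_k)$ follows the tempered model with $b=b_k$. Write
$$
\Phi(\psi;b,y)=\tfrac12|\psi|^2-\log p_b(y\mid\psi),\qquad\Phi_k=\Phi(\,\cdot\,;b_k,y_k).
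$$
We add a level $b_0=0$, $y_0=y_1$. At this level the posterior equals the prior.

### B.1 Convexity and regularity

**Lemma 4.** *In each tempered model, outside an event of negligible probability, $|x|,|\psi|,|y|\le N/2$ and $\nabla_\psi^2\Phi(\psi;b,y)\succeq\frac34I$.*

*Proof.* It suffices to treat $b=1$. Put $\Lambda=K\log N$. Condition (2) and $\lambda\le5K^2n\tau^2$ imply $\tau\le1/\log N$. The matrix Gaussian series bound (Tropp, 2012) states that
$$
\Pr(\|B_\psi\|\ge t)\le(m+n)e^{-t^2/2\tau^2}.
$$
So outside a negligible event, $\|B_\psi\|\le\tau\log N\le1$. The norm bounds then follow from Gaussian-type concentration, because $N/K\ge\sqrt{CnN}$.

For these $\psi$, we have $\|A(\psi)\|\le2K$ and $\sqrt{\lambda(\psi)}\ge\sqrt\lambda-2\tau^2\sqrt n\log N$. Hence
$$
\lambda(\psi)\ge\lambda/2-4n\tau^4\log^2N .
$$
Apply Theorem 1 with $2K$ in place of $K$, and use Markov's inequality with $q=\log^2N$. Outside probability $e^{-q}$, we get $R\le\Lambda^{O(1)}\tau^2\sqrt n$. By (2), both $\tau^2\sqrt n$ and $n\tau^4$ are at most $\Lambda^{-C/2}(1+\lambda)$. Thus
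$$
\nabla_\psi^2\Phi\succeq\Big(1+\frac{\lambda}{8(1+4K^2)^2}-\Lambda^{O(1)-C/2}(1+\lambda)\Big)I\succeq\tfrac34I
$$
for large $C$. ∎

Let $\chi=U(x)^{\mathsf T}(y-A(\psi)x)$ be the complete-data score in $\psi$, with the obvious modification in a tempered model.

**Lemma 5.** *There is an absolute integer $c\ge1$ such that, for $b\in[0,1]$ and $|x|,|\psi|,|y|\le3N$, each of the following is at most $N^c$ in norm:*

- *the derivatives of $\Phi$ of orders one to three in $(\psi,b,y)$;*
- *the gradient of $\log p_{\rm UAL}(y\mid x)$ in $(b,y)$;*
- *$\mathbb E[|\chi|^2\mid y,\psi]$.*

*Proof.* The factor $e^{-|y-bA(\psi)x|^2/2}$ is at most one. By Jensen's inequality, its prior mean is at least $e^{-N^{O(1)}}$. Since $\mathbb Ee^{|x|^2/8}\le e^{O(n)}$, we get $\mathbb E[e^{|x|^2/8}\mid y,\psi]\le e^{N^{O(1)}}$. Every fixed conditional moment of $x$ is therefore $N^{O(1)}$.

Apart from the term $\frac12|\psi|^2$, the derivatives of $\Phi$ are sums of conditional cumulants of polynomials in $x$ with coefficients of size $N^{O(1)}$. This proves the first and third claims. The second follows from the Gaussian formula for $p_{\rm UAL}$, whose covariance is at least $I$. ∎

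Set $r=N^{-c-1}$. Choose $c_0$ so that $3N^{c+1}\sqrt\eta\le r/2$. Outside a negligible event, all $|y_k|,|\xi_k|\le N$, and then $|b_k-b_{k-1}|+|y_k-y_{k-1}|\le3N\sqrt\eta$ for every $k\ge1$. By Lemma 5, for $|\psi|,|x|\le2N$,
$$
|\nabla\Phi_k-\nabla\Phi_{k-1}|\le r/2,\qquad\Big|\log\frac{p_{{\rm UAL},b_k}(y_k\mid x)}{p_{{\rm UAL},b_{k-1}}(y_{k-1}\mid x)}\Big|\le r/2. \tag{13}
$$

### B.2 Proof of Proposition 1

Let $\beta$ be an independent Brownian motion, and put $t_*=(M+1)N$. For each $k$, solve
$$
d\Psi_k=-\nabla\Phi_k(\Psi_k)\,dt+\sqrt2\,d\beta,\qquad\Psi_k(0)=\psi .
$$
All processes start at the true parameter and use the same noise. Given $y_k$, the true parameter is a draw from the invariant law. Hence $(\Psi_k(t),y_k)$ has the law of $(\psi,y_k)$ at every time.

**A good event.** Apply Lemma 4 to every $k$ and every time in a grid of mesh $r^3$ on $[0,t_*]$. There are $N^{O(1)}$ such pairs. Outside a further negligible event, $\sqrt2\,\beta$ moves by at most $r/2$ in each grid interval. The drift contributes at most $N^cr^3\le r/2$. Lemma 5 also shows that the Hessian changes by at most $4rN^c\le1/4$ over distance $4r$.

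Consequently, outside a negligible event, (13) holds and, for all $k$ and $t\le t_*$,
$$
|\Psi_k(t)|\le N,\qquad\nabla^2\Phi_k\succeq\tfrac12I\ \text{ on the ball of radius }3r\text{ about }\Psi_k(t). \tag{14}
$$

**Forgetting the starting point.** Work on this event. The difference $\Delta=\Psi_k-\Psi_{k-1}$ starts at zero. While $|\Delta|\le2r$, (13) and (14) give $\frac d{dt}|\Delta|\le-\frac12|\Delta|+\frac r2$. Therefore $|\Delta|\le r$ throughout.

Let $Z$ start at zero, use the same noise, and follow the drift $-\nabla\Phi_k$ during $[kN,(k+1)N]$. Stop it if it leaves the ball of radius $2N$. At time $N$, its distance from $\Psi_0$ is $e^{-N}|\psi|\le r$.

Suppose $Z$ is within $r$ of $\Psi_{k-1}$ at time $kN$. It is then within $2r$ of $\Psi_k$. By (14), this distance contracts at rate $1/2$ and is at most $2re^{-N/2}\le r$ at time $(k+1)N$. Induction gives
$$
|Z(t_*)-\Psi_M(t_*)|\le e^{-N/2}. \tag{15}
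$$
The process $Z$ depends only on $y$, the variables $\xi_k$ and $\beta$. It is thus independent of $\psi$ given $y$.

**The variance inequality.** Put $g(\psi)=\mathbb E[F\mid y,\psi]$. Then $\nabla g=\operatorname{Cov}(F,\chi\mid y,\psi)$, so
$$
|\nabla g|^2\le\operatorname{Var}(F\mid y,\psi)\,\mathbb E[|\chi|^2\mid y,\psi]. \tag{16}
$$
By Lemma 5, $g$ is $N^c$-Lipschitz on the ball of radius $2N$ when $|y|\le N$.

Let $\mathsf P_t$ be the Langevin semigroup for $\Phi_M$. We have $\mathsf P_{t_*}g(\psi)=\mathbb E[g(\Psi_M(t_*))\mid y,\psi]$, whereas $\mathbb E[g(Z(t_*))\mid y,\psi]$ depends only on $y$. Hence
$$
\mathbb E\operatorname{Var}(\mathsf P_{t_*}g\mid y)\le\mathbb E|g(\Psi_M(t_*))-g(Z(t_*))|^2,
$$
which is negligible by (15) and $0\le g\le1$. The spectral theorem and $1-e^{-2ts}\le2ts$ give
$$
\operatorname{Var}(g\mid y)\le2t_*\,\mathbb E[|\nabla g|^2\mid y]+\operatorname{Var}(\mathsf P_{t_*}g\mid y).
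$$
By (16) and Lemma 5,
$$
\mathbb E|\nabla g|^2\le N^c\,\mathbb E\operatorname{Var}(F\mid y,\psi)+\mathbb E\big[|\chi|^2\,\mathbf 1\{|\psi|>N\text{ or }|y|>N\}\big].
$$
The last term is negligible by Cauchy–Schwarz. Finally, $\mathbb E\operatorname{Var}(F\mid y)=\mathbb E\operatorname{Var}(F\mid y,\psi)+\mathbb E\operatorname{Var}(g\mid y)$. Combining these bounds proves the proposition. ∎

### B.3 Proof of Theorem 2

Let $\pi_k$ be the signal posterior at level $k$, with $\pi_0=p_0$. Let $Q_k$ be the update kernel. We first treat the Gibbs and Langevin updates, which are reversible for $\pi_k$.

For $0\le F\le1$, both updates satisfy, with $\gamma=1$,
$$
\mathbb E\big[\operatorname{Var}(Q_k^TF\mid y_k,\psi)\,\big|\,y_k\big]\le\gamma/T. \tag{17}
$$
The Gibbs kernel is positive semidefinite, and its Dirichlet form is the mean conditional variance given $\psi$. So (17) follows from $(1-s)s^{2T}\le1/T$ on $[0,1]$. For Langevin, the Poincaré inequality for $p(x\mid y_k,\psi)$ bounds the left side by $\int|\nabla Q_k^TF|^2d\pi_k$. This is at most $\sup_{s\ge0}se^{-2Ts}\le1/T$.

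**One level.** Put $f=d\pi_{k-1}/d\pi_k$ and $\mathcal X=\{|x|\le N\}$. The expected masses $\mathbb E\pi_k(\mathcal X^c)$ and $\mathbb E\pi_{k-1}(\mathcal X^c)$ equal $p_0(\mathcal X^c)$ and are negligible. Outside a negligible event, $\pi_k(\mathcal X)\ge0.9$, and (13) shows that $f$ varies by a factor of at most $e^r$ on $\mathcal X$. Since $\int f\,d\pi_k=1$, this gives $f\le2$ on $\mathcal X$.

Set $F=\min(f,2)/2$. Then $\mathbb E\|f-2F\|_{L^1(\pi_k)}$ is negligible. By reversibility,
$$
\mathrm{TV}(\pi_{k-1}Q_k^T,\pi_k)=\tfrac12\|Q_k^Tf-1\|_{L^1(\pi_k)}\le\|f-2F\|_{L^1(\pi_k)}+\sqrt{\operatorname{Var}_{\pi_k}(Q_k^TF)} .
$$
The function $Q_k^TF$ depends on $(x,y_k,\xi_k)$, and $\xi_k$ is independent of $(x,\psi,y_k)$. We may therefore apply Proposition 1 in the tempered model at fixed $\xi_k$. With (17), this gives
$$
\mathbb E\,\mathrm{TV}(\pi_{k-1}Q_k^T,\pi_k)\le\sqrt{N^{c_1}\gamma/T}+\text{negligible}.
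$$

**All levels.** Markov kernels contract total variation, so the errors add over $k$. Take $T=N^{c_1+4}M^2$. For any $\gamma\le2N^2$, the total error is at most $2/N\le\varepsilon/2$. Averaging over the auxiliary variables $\xi_k$ can only reduce it.

**PnP-DM.** Consider the surrogate model
$$
z=x+\rho\zeta,\qquad y=A(\psi)z+e,\qquad\zeta\sim\mathcal N(0,I).
$$
Its law of $(x,y)$ is within total variation $\frac12\rho\,\mathbb E|A(\psi)\zeta|\le K\sqrt n/N\le\varepsilon/C$ of the true law.

The prior of $z$ is $(1+\rho^2)^{-1}$-strongly log-concave. Rescaling $z$ restores Assumption 1 and multiplies $K$ and $\tau$ by at most $\sqrt2$. Replacing $\Sigma_x$ by $\Sigma_x+\rho^2I$ changes $\sqrt\lambda$ by at most $2\rho^2K\tau\sqrt n\le1$. The surrogate therefore satisfies our hypotheses with $(2K,C/4)$ in place of $(K,C)$.

In this model, PnP-DM is the two-block Gibbs sampler for $(x,z)$. Its $z$-chain starts from the prior of $z$, and the output is obtained by one last draw of $x$ given $z$. The $z$-kernel is reversible and positive semidefinite, with Dirichlet form
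$$
\mathbb E[\operatorname{Var}(F(z)\mid x,y)\mid y]\ge\mathbb E[\operatorname{Var}(F(z)\mid x,y,\psi)\mid y].
$$
Now condition on $(y,\psi)$. The law of $x$ is $1$-strongly log-concave, and $z$ given $x$ is Gaussian with covariance at most $\rho^2I$. Thus
$$
|\nabla_x\mathbb E[F\mid x]|^2=\rho^{-4}|\operatorname{Cov}(F,z\mid x)|^2\le\rho^{-2}\operatorname{Var}(F\mid x).
$$
The Poincaré inequality in $x$ gives $\operatorname{Var}F\le(1+\rho^{-2})\,\mathbb E\operatorname{Var}(F\mid x)$.

This proves (17) for the $z$-chain with $\gamma=2N^2$. The preceding argument gives error $\varepsilon/2$ in the surrogate model. Passing between the two joint laws adds at most $2\varepsilon/C$. ∎

**Implementing the Gibbs update.** The run can be coupled, with failure probability at most $\varepsilon/2$, to one that starts each level $k$ from $\pi_{k-1}$. That law is dominated by $2\pi_k$ up to negligible mass. So every $\psi$ drawn in the coupled run has norm at most $N$, outside a negligible event.

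If $\nabla V$ has a polynomial Lipschitz constant, each non-blind target then has a polynomial condition number. It can be sampled to total variation $\varepsilon/(4MT)$ in polynomial time (Dwivedi et al., 2019). These errors add over the $MT$ calls.

### B.4 Proof of Corollary 1

Put $\sigma=\tau^{-1}n^{-1/4}(K\log N)^{-C}$. If $\sigma\ge1$, Theorem 2 applies directly. Otherwise, let $\tilde\psi=\psi+\sigma\xi$ with an independent standard Gaussian $\xi$.

Given $\tilde\psi$, the parameter is Gaussian with mean $\tilde\psi/(1+\sigma^2)$ and covariance at most $\sigma^2I$. This is an instance of (1) with uncertainty at most $\sigma\tau$. Outside a negligible event, its nominal operator has norm at most $K'=2K\log N$, by the matrix series bound. Since $n(\sigma\tau)^4=(K\log N)^{-4C}$, Theorem 2 applies with $K'$ and $N^2$. Given $(y,\tilde\psi)$, it produces $\hat x$ such that the law of $(\hat x,y)$ is within $\varepsilon$ plus a negligible amount of the law of $(x,y)$.

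Run this sampler with $\hat\psi(y)+\sigma\xi$ in place of $\tilde\psi$. The law of its input changes by at most $\mathbb E|\hat\psi-\psi|/(2\sigma)\le\varepsilon/2$. The total error is at most $2\varepsilon$. For joint laws with the same $y$-marginal, total variation equals the expected conditional total variation. ∎

## C Hardness above the threshold

We use the reduction of Micciancio and Regev (2007), in the form given by Gentry, Peikert and Vaikuntanathan (2008). Let $q$ be a prime with $q\ge\nu\cdot\omega(\sqrt{k\log k})$, where $\nu$ is polynomial in $k$. Suppose one can find, with nonnegligible probability, a nonzero integer vector of norm at most $\nu$ in the kernel modulo $q$ of a uniform matrix with $k$ rows and polynomially many columns. Then one can approximate worst-case SIVP within $\nu\cdot\tilde O(\sqrt k)$.

Multiplying by the inverse of a square block, which exists with probability $1-O(1/q)$, reduces to matrices $[\bar E\mid I_k]$ with $\bar E$ uniform. Vafa and Vaikuntanathan (2025) derive hardness of related real-valued sign problems from the same lattice assumption. As usual, reals are represented with polynomially many bits. All margins below are inverse polynomial.

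**The instance.** Let $P=k^2$, and let $q\in[k^5,2k^5]$ be prime. Divide the coordinates into $P+k$ blocks of length $\ell=2k^d$, so that $m=n=(P+k)\ell$. Choose the constant $d$ so that, for large $k$,
$$
\tau=n^{-\alpha}\le k^{-10},\qquad\tau^2\sqrt\ell\ge k^{50},\qquad P+k\le n^{\epsilon_0}.
$$
This is possible because $0<\alpha<1/4$.

Draw $Z$ uniformly from $[0,1]^{k\times P}$, and put $\phi_j=1+\psi_j$. The diagonal operator $A(\psi)$ has gain
$$
\tau\phi_j\ \text{ on block }j\le P,\qquad1+\frac\tau k(Z\psi)_i\ \text{ on block }P+i .
$$
Its uncertainty level is $\tau$, and $\|A_0\|=1$. The first $P$ blocks give $\lambda\ge4\ell\tau^4\ge n^{1-\epsilon_0}\tau^4$. The instance therefore lies in the stated class. Every gain has even multiplicity, so in a real Fourier basis these operators are convolutions with symmetric kernels.

With probability $1-o(1)$, every $|\psi_j|\le k$ and every $|\phi_j|\ge k^{-3}$. On this event, the first $P$ gains have magnitude at most one and the last $k$ lie in $[1/2,3/2]$.

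**Embedding the lattice problem.** Define
$$
E_{ij}=\lfloor k^{20}Z_{ij}\phi_j\rfloor,\qquad\bar E=E\bmod q .
$$
Given $\psi$ in the event above, each entry of $\bar E$ is within $O(q/k^{17})$ of uniform, and the $k^3$ entries are independent. Thus $(\psi,\bar E)$ is within $o(1)$ of a pair in which $\bar E$ is uniform and independent of $\psi$.

Given a uniform challenge $\bar E$, draw $\psi$. Draw each $Z_{ij}$ conditionally on its prescribed residue, by rejection sampling. Then generate $x$ and $y$. The resulting joint law is within $o(1)$ of the model's law.

Run the assumed sampler to obtain $x'$. Draw $\psi'$ from the explicit Gaussian $p(\psi\mid x',y)$, and put $\phi_j'=1+\psi_j'$. Let $z_j=1$ if $\phi_j$ and $\phi_j'$ have different signs, and $z_j=0$ otherwise. We first analyze an exact sampler.

**The vector $Ez$ is short.** Both $(\psi,y,Z)$ and $(\psi',y,Z)$ follow the model. The measurement variance in a block is one plus the squared gain. By Chebyshev's inequality, with probability $1-o(1)$ every empirical block variance is within $k^2/\sqrt\ell$ of its value under both $\psi$ and $\psi'$. Hence
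$$
|\phi_j^2-\phi_j'^2|\le2k^{-48},\qquad|(Z(\phi-\phi'))_i|\le2k^{-47}.
$$
The first bound gives $\phi_j-\phi_j'=2z_j\phi_j+O(k^{-24})$. The second then gives $\big|\sum_jZ_{ij}\phi_jz_j\big|=O(k^{-22})$.

It follows that $|(Ez)_i|\le P+1$. The integer vector $(z,-Ez)$ has norm at most $k^3$ and lies in the kernel of $[\bar E\mid I_k]$ modulo $q$.

**The vector $z$ is nonzero.** Given $Z$ and the magnitudes $|\phi_j|$, the best guess of all the signs is that they are positive. This guess succeeds with probability $\Pr(\mathcal N(1,1)>0)^P\le0.85^P$.

Suppose we also reveal the last $k$ gains, rounded to multiples of $1/n$. On the event above, this message takes at most $(n+2)^k$ values. It therefore raises the success probability to at most $(n+2)^k\,0.85^{k^2}+o(1)=o(1)$.

From the magnitudes and this message, one can simulate $y$ to total variation $O(\sqrt{k\ell}/n)=o(1)$. Since $\psi'$ is a randomized function of $(y,Z)$, it matches all the signs with probability $o(1)$.

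An exact sampler thus yields a nonzero kernel vector of norm at most $k^3$ with probability $1-o(1)$. A sampler with expected error $1/2$ does so with probability at least $1/2-o(1)$. The cited reduction, with $\nu=k^3$, proves Theorem 3. ∎
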